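# THE SAMPLE COMPLEXITY OF THE SOLUTION GRADIENT UNDER GRADIENT-DEPENDENT CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimizers of a convex composite objective $f+h$ have a common smooth gradient $g_\star$. When $\|\nabla^2f\|\le\ell(\|\nabla f\|)$, its norm $\tau_\star$ sets the cost of optimization. We ask how many stochastic gradients are needed to estimate $\tau_\star$ or $g_\star$ to a small accuracy $\varepsilon$. For minimization over a compact convex set, we determine the answer up to absolute constants, for every set, every $\ell$ and every dimension $d\ge2$. The answer is the same for $\tau_\star$ and $g_\star$, and it is given by the width of the shallow caps of the set. It is of order $\varepsilon^{-4}$ for polytopes and $\varepsilon^{-3}$ for Euclidean balls. Every exponent in between occurs, and no set of positive diameter does better than $\varepsilon^{-3}$. For an arbitrary regularizer $h$, we characterize the complexity by a two-point modulus of $\partial h$, up to a squared logarithm and constant rescalings of the parameters. The upper bounds come from a multiscale proximal method that stops when it travels too far.

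**Keywords** composite optimization, gradient-dependent smoothness, Lagrange multipliers, minimax estimation

## 1 INTRODUCTION

Consider the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),$$

with $f$ convex and of class $C^2$, and with $h$ a known proper closed convex function. The vector $g_\star=\nabla f(x^\star)$ does not depend on the minimizer $x^\star$ (Mangasarian, 1988). If $h$ is the indicator of a constraint, then $-g_\star$ is its multiplier, and $\tau_\star=\|g_\star\|$ measures how strongly it binds.

Anonymous (2027) shows that under gradient-dependent curvature the cost of minimizing $F$ is governed by $\ell(\tau_\star)$. That work also estimates $\tau_\star$, through a localization inequality which for small gaps reads

$$F(x)-F^\star\gtrsim\|\nabla f(x)-g_\star\|^2/\ell(\tau_\star).$$

We ask how hard this estimation problem is in its own right when gradients are noisy, and whether the objective gap is the right way to solve it.

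With noise variance $\sigma^2$, the gradient at a given point is learned to accuracy $\varepsilon$ from about $\sigma^2/\varepsilon^2$ samples. Localization needs a gap of order $\varepsilon^2$, and hence order $\varepsilon^{-4}$ samples. The true cost depends on the geometry of $h$. For a compact convex set $C$, define the *cap width*

$$w_C(\delta):=\sup\{\|x-x'\|:\ x,x'\in C,\ \nu\text{ is a unit outer normal at }x,\ \langle\nu,x-x'\rangle\le\delta\}.$$

Our main result (Theorems 8 and 11) concerns problems over $C$ with $\tau_\star\le\tau$. For $d\ge2$ and small $\varepsilon$, estimating either $\tau_\star$ or $g_\star$ with failure probability $p$ takes

$$\Theta\left(\frac{\sigma^2W(\varepsilon)^2}{\varepsilon^4}\log\frac1p\right)\ \text{samples},\qquad W(\varepsilon):=\sup_{\varepsilon\le a\le\tau}\ell(a)\,w_C\!\left(\frac{\varepsilon^2}{a\,\ell(a)}\right).\tag{1}$$

The implied constants are absolute.

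The difficulty comes from a wedge effect. Suppose a valley of $f$ crosses the boundary of $C$ at a shallow angle. A slope along the valley that is too small to detect then produces a much larger force against the boundary. The cap width determines how shallow the angle can be.

**Table 1:** Samples needed to estimate $g_\star$ at constant confidence as $\varepsilon\to0$. Here $D$ is the diameter of the set. In the $\ell_q$ row, the constants depend on the problem parameters.

| Work | Constraint set | Sample complexity |
|---|---|---|
| Localization combined with Lan (2012), $\ell\equiv L$ | any | $O(\sigma^2L^2D^2/\varepsilon^4)$ |
| This paper | any | the two-sided bound (1) |
| This paper | cube, simplex, $\ell_1$ ball | $\Theta(\sigma^2\ell(\tau)^2D^2/\varepsilon^4)$ |
| This paper | $\ell_q$ ball, $2\le q<\infty$ | $\Theta(\varepsilon^{-4+2/q})$ |
| This paper | Euclidean ball | $\Theta(\sigma^2\ell(0)D/\varepsilon^3)$ |

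**Contributions.**

(1) We identify a two-point quantity on the graph of $\partial h$ that controls both the information in a sample and the progress of a proximal step.

(2) We give a multiscale proximal method for estimating $g_\star$. It assumes only finite variance, and needs no strong convexity and no bound on the initial gap.

(3) We prove (1). Up to constants, the Euclidean ball is the easiest set of a given diameter. The route through the objective gap has the optimal exponent on polytopes and loses a factor $1/\varepsilon$ on balls.

(4) For every regularizer, we bound the complexity above and below by the same modulus, up to a squared logarithm and constant rescalings.

**Related work.** The curvature condition goes back to Zhang et al. (2020) and Li et al. (2023). Recent complexity results under it concern the objective gap, with exact gradients (Tyurin, 2026; Rudomanov et al., 2026; Anonymous, 2027) or stochastic ones (Gaash et al., 2025; Dvinskikh et al., 2026). Bounding the dual solution by the square root of a gap is also the basis of safe screening (Ndiaye et al., 2020).

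Under Lipschitz smoothness, near-stationary points can be found with $\widetilde O(\varepsilon^{-2})$ samples (Allen-Zhu, 2018; Foster et al., 2019). Our lower bounds show that finding the multiplier is polynomially harder. The local asymptotic theory of constrained stochastic optimization gives parametric rates under constraint qualifications and second-order conditions (Duchi & Ruan, 2021; Gao et al., 2025). We impose neither, and we know of no earlier minimax rates for $g_\star$ in this generality.

Several of our tools are borrowed. Describing a minimax risk by a two-point modulus is the approach of Donoho & Liu (1991), brought to stochastic optimization by Zhu et al. (2016). Choosing a clipped stepsize from an independent sample appears in Gaash et al. (2025). Stages of halving radius are standard (Juditsky & Nesterov, 2014), and our stopping rule is in the spirit of Lepski (1990). The vector median is from Nemirovski & Yudin (1983). Lemma 4 is a version for caps of inequalities of Nordlander (1960) and Figiel (1976) on the modulus of convexity.

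## 2 SEPARATION OF SOLUTION CANDIDATES

**Assumption 1** (Curvature)**.** The bound $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ holds on $\mathbb R^d$, where $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing.

**Assumption 2** (Oracle)**.** A call at $x$ returns a fresh random vector $G$ with $\mathbb EG=\nabla f(x)$ and $\mathbb E\|G-\nabla f(x)\|^2\le\sigma^2$.

Fix $h$, a point $x_0$, and $R,\tau,\sigma>0$. Let $\mathcal P_h(R,\tau)$ be the class of instances satisfying both assumptions that have $\tau_\star\le\tau$ and a minimizer $x^\star$ with $\|x^\star-x_0\|\le R$.

The quantity to be estimated is $T(g_\star)$, where $T(g)=g$ or $T(g)=\|g\|$. Let $N_T(\varepsilon,p)$ be the least $N$ for which some method, making at most $N$ calls, has error at most $\varepsilon$ with probability at least $1-p$ on every instance. Methods may be randomized, may query anywhere, and know $h,\ell,R,\tau,\sigma$. We always take $p\le1/8$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise. The proofs are in Appendix A.

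The analysis of our method uses Assumption 1 through one inequality.

**Lemma 3.** *Let $M>0$ and $L\ge2\ell(\tau_\star+3M)$. For every $x$, with $s=\|\nabla f(x)-g_\star\|$,*
$$\langle\nabla f(x)-g_\star,\,x-x^\star\rangle\ge s\min\{s,3M\}/L.$$

Call $z=(x,g)$ a *candidate* if $-g\in\partial h(x)$. The true solution $z_\star=(x^\star,g_\star)$ is one. For distinct candidates $z=(x,g)$ and $z'=(x',g')$, put

$$E_L(z,z'):=\langle g-g',x'-x\rangle+\frac{\|g-g'\|^2}L,\qquad b_L(z,z'):=\frac{E_L(z,z')}{\|x-x'\|+\|g-g'\|/L},$$

and set $E_L(z,z)=0$. The inner product is nonnegative because $\partial h$ is monotone. It follows that

$$b_L(z,z')\le\|g-g'\|,\qquad b_{L/2}(z,z')\le2b_L(z,z').\tag{2}$$

Proposition 10 will show that a linear perturbation of size about $b_L(z,z')$ can move the solution from $z$ to $z'$.

Let $\mathcal Z(R,\tau)$ be the set of candidates with $\|x-x_0\|\le R$ and $\|g\|\le\tau$. The *separation modulus* is

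$$b_T(\varepsilon;R,\tau):=\inf\big\{b_{\ell(\|g\|)}(z,z'):\ z,z'\in\mathcal Z(R,\tau),\ \|T(g)-T(g')\|>\varepsilon\big\}.$$

It is positive, since on $\mathcal Z(R,\tau)$

$$b_{\ell(\|g\|)}(z,z')\ge\frac{\|g-g'\|^2/\ell(\tau)}{2R+2\tau/\ell(0)}.\tag{3}$$

By the *constrained case* we mean that $d\ge2$, that $h$ is the indicator of a compact convex set $C$ of diameter $D>0$, and that $x_0\in C$ and $R=D$. The next lemma is the reason that no logarithm is lost in this case.

**Lemma 4.** *In the constrained case, for $0<\delta\le D$ and $\delta'\ge\delta$,*
$$w_C(\delta)\ge\tfrac18\sqrt{D\delta},\qquad w_C(\delta')\le12\sqrt{\delta'/\delta}\;w_C(\delta).$$

## 3 A MULTISCALE PROXIMAL METHOD

Each proximal step produces a candidate. If its gradient component is inaccurate, the step makes definite progress toward $x^\star$, unless the iterate is already within the noise scale of $x^\star$. A stage that moves little therefore either has mostly accurate candidates or ends close to $x^\star$.

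In the second case, the next and finer stage also moves little. A large move at one stage thus certifies the estimate from the stage before it.

For a list of $n$ vectors, let $\operatorname{med}$ be an entry that minimizes the radius of a closed ball centered at it and containing more than $n/2$ entries. Suppose more than half of the entries lie within $\varepsilon$ of a point $v$. Then the minimal radius is at most $2\varepsilon$, and the minimal ball contains one of those entries. Hence $\operatorname{med}$ lies within $3\varepsilon$ of $v$.

**Algorithm 1** Multiscale estimation of the solution gradient

**Require:** $x_0,R,\sigma,T$, a center $\bar g$, and positive numbers $M,L,\beta_0,\dots,\beta_J$

1. Set $c_0\leftarrow x_0$, $\widehat T\leftarrow T(\bar g)$ and $S\leftarrow\sum_{j=0}^J1/\beta_j$.
2. **For** $j=0,\dots,J$:
   - Set $t_j\leftarrow2^{-j}R/6$, $n_j\leftarrow\lceil130Lt_j/\beta_j\rceil$, $B_j\leftarrow\lceil140S\beta_jn_j\sigma^2/(Lt_j)^2\rceil$ and $u_0\leftarrow c_j$.
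   - **For** $k=0,\dots,n_j-1$:
     - Let $G'_k$ and $G_k$ be the averages of two separate batches of $B_j$ calls at $u_k$.
     - $\alpha_k\leftarrow L^{-1}\min\{1,\,2M/\|G_k'-\bar g\|\}$
     - $u_{k+1}\leftarrow\operatorname{prox}_{\alpha_kh}(u_k-\alpha_kG_k)$
     - $g_{k+1}\leftarrow G_k+(u_{k+1}-u_k)/\alpha_k$
   - Set $c_{j+1}\leftarrow u_{n_j}$.
   - **If** $\|c_{j+1}-c_j\|>14t_j$, **return** $\widehat T$.
   - Set $\widehat T\leftarrow\operatorname{med}(T(g_1),\dots,T(g_{n_j}))$.
3. **Return** $\widehat T$.

In this section we suppose that

$$\|\bar g-g_\star\|\le M,\qquad L\ge2\ell(\tau_\star+3M).\tag{4}$$

Within stage $j$, write $r_k=\|u_k-x^\star\|$ and $\Phi_k=(t_j^2+r_k^2)^{1/2}$. For $k\ge1$, the pair $(u_k,g_k)$ is a candidate. Its *progress* is

$$P_k:=\begin{cases}E_L(z_\star,(u_k,g_k))/L,&\alpha_{k-1}=1/L,\\ M^2/(2L^2),&\alpha_{k-1}<1/L.\end{cases}$$

**Lemma 5.** *Assume (4). Conditionally on the earlier stages, with probability at least $1-1/(4S\beta_j)$, stage $j$ satisfies*
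$$\Phi_{k'}+\sum_{i=k+1}^{k'}\Big(\sqrt{\Phi_i^2+P_i}-\Phi_i\Big)\le\Phi_k+t_j\qquad\text{for all }0\le k\le k'\le n_j.\tag{5}$$

The error in (5) is $t_j$, however far the stage starts from $x^\star$. This matters because the method does not in general locate $x^\star$.

**Theorem 6.** *Assume (4), and let $\beta_j\le\min\{Lt_j,\,M^2/(4LR)\}$ for all $j$. Suppose that every candidate $z=(x,g)$ with $\|x-x^\star\|\le2R$ and $\|T(g)-T(g_\star)\|>\varepsilon$ satisfies*
$$E_L(z_\star,z)\ge\beta_Jt_J,\qquad E_L(z_\star,z)\ge\beta_j\|x-x^\star\|\ \text{ for each $j$ with }t_j\le\|x-x^\star\|.\tag{6}$$
*Then Algorithm 1 makes $O(\sigma^2S^2+LRS)$ calls and has error at most $3\varepsilon$ with probability at least $3/4$. The median of $m$ independent runs has error at most $9\varepsilon$ with probability at least $1-e^{-m/8}$.*

## 4 SAMPLE COMPLEXITY UPPER BOUNDS

A coarse run of the same method supplies (4). Since $\ell$ is continuous and positive, we can fix $M\in(0,\tau]$, depending only on $\ell$ and $\tau$, such that

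$$\ell(a+5M)\le2\ell(a)\qquad\text{for all }a\in[0,\tau].\tag{7}$$

**Lemma 7.** *There is $K=K(\ell,R,\tau,\sigma)$ such that $K\log(1/p)$ calls yield $\bar g$ and $L$ with the following properties. Always $2\ell(0)\le L\le4\ell(\tau)$. With probability at least $1-p/2$, condition (4) holds and $L\le4\ell(\tau_\star)$.*

For a constraint set, Lemma 4 lets $\beta_j$ grow in proportion to $t_j$. The finest stage then dominates the cost.

**Theorem 8.** *There is $\varepsilon_0=\varepsilon_0(\ell,D,\tau,\sigma)>0$ such that in the constrained case, for $\varepsilon\le\varepsilon_0$ and both choices of $T$,*
$$N_T(\varepsilon,p)=O\left(\frac{\sigma^2W(\varepsilon)^2}{\varepsilon^4}\log\frac1p\right).$$

For a general regularizer we use the same $\beta_j$ at every scale.

**Theorem 9.** *There is $b_0=b_0(\ell,R,\tau,\sigma)>0$ such that for every $h$ and $\varepsilon>0$, with $b=\min\{b_0,\,b_T(\varepsilon/9;3R,2\tau)\}$,*
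$$N_T(\varepsilon,p)=O\left(\frac{\sigma^2}{b^2}\,\log^2\!\Big(2+\frac{\ell(\tau)Rb}{\varepsilon^2}\Big)\log\frac1p\right).$$

## 5 ORACLE COMPLEXITY LOWER BOUNDS

The hard instances are two functions that differ by a linear term. They use the given $h$ in the given dimension.

**Proposition 10.** *Let $z,z'\in\mathcal Z(R,\tau)$ satisfy $\|T(g)-T(g')\|>2\varepsilon$, and let $0<L\le\ell\big((\|g\|-3\|g-g'\|)_+\big)$. Then*
$$N_T(\varepsilon,p)\ge\frac{\sigma^2}{2\,b_L(z,z')^2}\log\frac1{4p}.$$

The noise in the proof is a random linear function $\langle\xi,\cdot\rangle$. The bound still holds if each call reveals the whole function $f+\langle\xi,\cdot\rangle$, so it also covers sample average approximation.

**Theorem 11.** *After decreasing $\varepsilon_0$ and $b_0$ if necessary, the following hold for both choices of $T$.*

*(a) In the constrained case, $N_T(\varepsilon,p)=\Omega\big(\sigma^2W(\varepsilon)^2\varepsilon^{-4}\log(1/p)\big)$ for $\varepsilon\le\varepsilon_0$.*

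*(b) For every $h$, if $b=b_T(2\varepsilon;R,\tau)<b_0$, then $N_T(\varepsilon,p)=\Omega\big(\sigma^2b^{-2}\log(1/p)\big)$.*

Theorems 8 and 11(a) together prove (1). The threshold $\varepsilon_0$ depends on neither the dimension nor the shape of $C$.

For $\varepsilon\le\min\{\tau,\ell(0)D\}$, take $a=\varepsilon$ in the definition of $W$ and apply Lemma 4. Together with $w_C\le D$, this gives

$$\tfrac18\sqrt{\ell(0)D\varepsilon}\le W(\varepsilon)\le\ell(\tau)D.\tag{8}$$

**Corollary 12.** *For every set in the constrained case and every $\varepsilon\le\varepsilon_0$,*
$$\Omega\left(\frac{\sigma^2\ell(0)D}{\varepsilon^3}\log\frac1p\right)\le N_T(\varepsilon,p)\le O\left(\frac{\sigma^2\ell(\tau)^2D^2}{\varepsilon^4}\log\frac1p\right).$$

The condition $d\ge2$ cannot be dropped. On an interval $[x_-,x_+]$ we have $g_\star=\max\{f'(x_-),0\}+\min\{f'(x_+),0\}$, so order $\varepsilon^{-2}$ samples suffice.

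## 6 EXAMPLES

In this section $p=1/8$ and $\varepsilon\to0$.

**Sets with a flat piece.** If the boundary of $C$ contains a segment of length $D'$, then $D'\le w_C\le D$, and the exponent is $4$. For the cube, the simplex and the $\ell_1$ ball, one can take $D'\ge D/\sqrt2$. For these sets $N_T=\Theta(\sigma^2\ell(\tau)^2D^2/\varepsilon^4)$.

**Euclidean balls.** Here $w_C(\delta)=\sqrt{D\delta}$ for $\delta\le D$. Therefore

$$N_T=\Theta\left(\frac{\sigma^2D}{\varepsilon^2}\sup_{\varepsilon\le a\le\tau}\frac{\ell(a)}a\right)=\Theta\left(\frac{\sigma^2\ell(0)D}{\varepsilon^3}\right).$$

So the relevant curvature is $\ell(\tau)$ on a flat set and $\ell(0)$ on a round one. The hardest instances on a ball are those whose constraint barely binds.

**Unit $\ell_q$ balls, $2\le q<\infty$.** The points $e_1$ and $(1-\delta)^{1/q}e_1+\delta^{1/q}e_2$ show that $w_C(\delta)\ge\delta^{1/q}$.

Conversely, let $x,x',\nu$ be as in the definition of $w_C(\delta)$, and put $\kappa=\|(x-x')/2\|_q^q$. Clarkson's inequality gives $\|(x+x')/2\|_q\le1-\kappa/q$. Hence $(x+x')/2+(\kappa/q)\nu\in C$, which forces $\kappa\le q\delta/2$.

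With the other parameters fixed, $w_C(\delta)\asymp\delta^{1/q}$ and $N_T\asymp\varepsilon^{-4+2/q}$. Together with polytopes, these sets realize every exponent in $[3,4]$.

**Norm penalties.** Let $d\ge2$, $x_0=0$ and $\tau\ge2\lambda>0$, and let constants depend on the parameters. By (3) and Theorem 9, $O(\varepsilon^{-4})$ samples suffice for any regularizer.

For $h=\lambda\|\cdot\|_1$, take the candidates $(0,-\lambda e_1-\lambda e_2)$ and $(Re_1,-\lambda e_1-(\lambda-4\varepsilon)e_2)$. They have $b_L=O(\varepsilon^2)$, and their gradient norms differ by more than $2\varepsilon$. Both $\tau_\star$ and $g_\star$ therefore cost $\Theta(\varepsilon^{-4})$.

For $h=\lambda\|\cdot\|$, take $(Re_1,-\lambda e_1)$ and $(0,-\lambda e)$, where $\|e\|=1$ and $\lambda\|e-e_1\|=3\varepsilon$. Again $b_L=O(\varepsilon^2)$, so $g_\star$ costs $\Theta(\varepsilon^{-4})$. However, $\tau_\star=\min\{\lambda,\|\nabla f(0)\|\}$ costs only $O(\varepsilon^{-2})$. For penalties, the norm can thus be much easier to estimate than the vector.

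## 7 CONCLUSION

On a compact convex set, the cost of learning the solution gradient from noisy gradients is fixed by $\ell$ and the cap width. It always lies between orders $\varepsilon^{-3}$ and $\varepsilon^{-4}$, and learning $\tau_\star$ alone is no cheaper.

The results are sharp only at high accuracy, and we have not optimized the threshold $\varepsilon_0$. We do not know whether the logarithmic factor in Theorem 9 is necessary for some regularizer.

## A TECHNICAL PROOFS

### A.1 Proof of Lemma 3

*Proof.* We center $f$ as in Anonymous (2027), setting $\phi(y)=f(y)-f(x^\star)-\langle g_\star,y-x^\star\rangle\ge0$.

Along any ray from $x^\star$, the Hessian norm is at most $L/2$ until $\|\nabla\phi\|$ first reaches $3M$. This cannot happen before distance $6M/L$. Hence $\phi(y)\le L\|y-x^\star\|^2/4$ whenever $\|y-x^\star\|\le6M/L$.

The claim is trivial if $s=0$. Otherwise put $\rho=2\min\{s,3M\}/L$ and $y=x^\star+\rho\nabla\phi(x)/s$. Convexity gives $\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle$, so

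$$\langle\nabla\phi(x),x-x^\star\rangle\ge\rho s-L\rho^2/4\ge\rho s/2.\qquad\square$$

### A.2 Proof of Lemma 4

*Proof.* Let $x,x'\in C$ with $r=\|x-x'\|>0$. Put $u=(x'-x)/r$, and let $e$ be a unit vector orthogonal to $u$. The function

$$\chi(s)=\max\{t:x+su+te\in C\},\qquad 0\le s\le r,$$

is concave and nonnegative. We first show that for every integer $k\ge1$,

$$\chi\le H\quad\Longrightarrow\quad w_C(H/k^2)\ge r/(4k).\tag{9}$$

For $0\le i\le4k$, let $s_i=ir/(4k)$ and $y_i=x+s_iu+\chi(s_i)e$. The increments $d_i=\chi(s_{i+1})-\chi(s_i)$ are nonincreasing. Summing the first $k$ of them gives $d_{k-1}\le H/k$, and summing the last $k$ gives $d_{3k}\ge-H/k$. So some $i\in\{k,\dots,3k\}$ has $d_{i-1}-d_i\le H/k^2$.

The point $y_i$ lies on the boundary of $C$ in $\mathbb R^d$, so it has a unit outer normal $\nu'$. Then

$$\langle\nu',y_i-y_{i-1}\rangle+\langle\nu',y_i-y_{i+1}\rangle=(d_{i-1}-d_i)\langle\nu',e\rangle\le H/k^2.$$

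Both terms on the left are nonnegative, and $\|y_i-y_{i+1}\|\ge r/(4k)$. This proves (9).

For the first inequality of the lemma, take $r=D$ and any $e\perp u$, which exists because $d\ge2$. Apply (9) with $H=D$ and $k=\lceil\sqrt{D/\delta}\rceil\le2\sqrt{D/\delta}$.

For the second, let $\nu$ be a unit outer normal at $x$ with $\langle\nu,x-x'\rangle\le\delta'$. If $r<2\delta'$, the first inequality gives

$$r\le\sqrt{2\delta'D}\le8\sqrt2\,\sqrt{\delta'/\delta}\;w_C(\delta).$$

If $r\ge2\delta'$, then $|\langle\nu,u\rangle|\le1/2$. Let $e$ be the normalized component of $\nu$ orthogonal to $u$, so that $\langle\nu,e\rangle\ge1/2$. From $\langle\nu,su+\chi(s)e\rangle\le0$ we get $\chi\le2\delta'$. Now apply (9) with $k=\lceil\sqrt{2\delta'/\delta}\rceil\le3\sqrt{\delta'/\delta}$. $\square$

### A.3 Proof of Lemma 5

*Proof.* We omit the index $j$. Put

$$\xi_k=G_k-\nabla f(u_k),\qquad\xi_k'=G_k'-\nabla f(u_k),\qquad y_k=u_k-x^\star-\alpha_k(\nabla f(u_k)-g_\star).$$

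*The gradient step.* Let $a=L\alpha_k\|\nabla f(u_k)-g_\star\|$. Since $L\alpha_k\le1$, Lemma 3 gives

$$L^2(\|y_k\|^2-r_k^2)\le a^2-2a\min\{a,3M\}=(a-3M)_+^2-\min\{a,3M\}^2.$$

The number $L\alpha_k\|G_k'-\bar g\|$ is at most $2M$, with equality if $\alpha_k<1/L$. By (4), it differs from $a$ by at most $M+\|\xi_k'\|$. Hence $(a-3M)_+\le\|\xi_k'\|$.

If $\alpha_k<1/L$, we also have $M\le\min\{a,3M\}+\|\xi'_k\|$, and so $M^2/2\le\min\{a,3M\}^2+\|\xi_k'\|^2$. In both cases,

$$\|y_k\|^2\le r_k^2+\frac{2\|\xi_k'\|^2}{L^2}-\frac{M^2}{2L^2}\mathbf 1\{\alpha_k<1/L\}.\tag{10}$$

*The proximal step.* The definition of $g_{k+1}$ gives

$$(u_{k+1}-x^\star)-\alpha_k(g_{k+1}-g_\star)=y_k-\alpha_k\xi_k.$$

By monotonicity of $\partial h$, the squared norm of the left side is at least $r_{k+1}^2$. If $\alpha_k=1/L$, it is at least $r_{k+1}^2+P_{k+1}$. Combining this with (10), in both cases

$$\Phi_{k+1}^2+P_{k+1}\le\Phi_k^2-2\alpha_k\langle y_k,\xi_k\rangle+\frac{\|\xi_k\|^2+2\|\xi_k'\|^2}{L^2}.$$

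Concavity of the square root and $\Phi_k\ge t$ now yield

$$\sqrt{\Phi_{k+1}^2+P_{k+1}}\le\Phi_k+m_k+e_k,\tag{11}$$

where

$$m_k=-\frac{\alpha_k\langle y_k,\xi_k\rangle}{\Phi_k},\qquad e_k=\frac{\|\xi_k\|^2+2\|\xi_k'\|^2}{2L^2t}.$$

*The noise.* Put $\gamma=\sigma^2/(BL^2t^2)$, so that $n\gamma\le1/(140S\beta)\le1/140$. The quantities $\alpha_k$, $y_k$ and $\Phi_k$ are determined before $G_k$ is drawn, so the $m_k$ are martingale differences. By (10),

$$\mathbb Em_k^2\le\gamma t^2(1+2\gamma)\le2\gamma t^2.$$

By Kolmogorov's maximal inequality, all partial sums of the $m_k$ have absolute value at most $t/4$, except with probability $32n\gamma$. By Markov's inequality, $\sum_ke_k\le t/2$, except with probability $3n\gamma$.

The total failure probability is at most $35n\gamma\le1/(4S\beta)$. Outside this event, $m_k+e_k$ sums to at most $t$ over every interval of indices. Summing (11) gives (5). $\square$

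### A.4 Proof of Theorem 6

*Proof.* Since $\beta_j\le Lt_j$, we have $n_j\le131Lt_j/\beta_j$. The number of calls is at most

$$2\sum_jn_jB_j\le2\sum_jn_j+280S\sigma^2\sum_j\frac{\beta_jn_j^2}{(Lt_j)^2}=O(LRS+\sigma^2S^2).$$

The failure probabilities in Lemma 5 sum to $1/4$. We work on the event that (5) holds in every executed stage. Then $r_k\le r_0+2t_j$ throughout stage $j$. In particular, all iterates lie within $R+2\sum_jt_j\le2R$ of $x^\star$.

Call stage $j$ *calm* if $\|c_{j+1}-c_j\|\le14t_j$. We use two facts.

*(i) If $\|c_j-x^\star\|\le6t_j$, then stage $j$ is calm.* Indeed, $\|c_{j+1}-x^\star\|\le8t_j$.

*(ii) If stage $j$ is calm and its median has error above $3\varepsilon$, then $j<J$ and $\|c_{j+1}-x^\star\|\le6t_{j+1}$.*

To prove (ii), note that at least $n_j/2$ indices $k\ge1$ have $\|T(g_k)-T(g_\star)\|>\varepsilon$. Suppose that either $j=J$, or $r_k\ge t_j$ for all $k\ge1$. Then each of these indices satisfies

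$$P_k\ge\frac{\beta_j}L\max\{t_j,r_k\}\ge\frac{\beta_j\Phi_k}{\sqrt2L}.$$

This follows from (6) if $\alpha_{k-1}=1/L$, and from $\beta_j\le M^2/(4LR)$ otherwise.

Because $\beta_j/L\le t_j\le\Phi_k$, we obtain

$$\Big(\Phi_k+\frac{\beta_j}{4L}\Big)^2\le\Phi_k^2+\frac{9\beta_j\Phi_k}{16L}\le\Phi_k^2+P_k.$$

The sum in (5) over the whole stage is therefore at least $n_j\beta_j/(8L)>16t_j$. This gives $r_{n_j}<r_0-14t_j$, which is impossible in a calm stage.

Hence $j<J$, and $r_k<t_j$ for some $k$. Applying (5) from that index gives $r_{n_j}\le(\sqrt2+1)t_j\le6t_{j+1}$. This proves (ii).

Stage $0$ is calm by (i), since $R=6t_0$. The algorithm thus returns the median of a calm stage $j$ such that either $j=J$ or stage $j+1$ is not calm. By (i) and (ii), this median has error at most $3\varepsilon$.

The statement about $m$ runs follows from Hoeffding's inequality and the median property. $\square$

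### A.5 Proof of Lemma 7

*Proof.* Apply Theorem 6 with $T(g)=g$, center $0$, and $\tau$ in place of $M$. Use the curvature parameter $L'=2\ell(4\tau)$, accuracy $M/9$, $J=0$, and

$$\beta_0=\min\{L'R/6,\ M^2/(162L'R)\}.$$

Condition (4) holds because $\tau_\star\le\tau$. Every candidate with $\|g-g_\star\|>M/9$ has $E_{L'}(z_\star,z)\ge M^2/(81L')\ge2R\beta_0$, so (6) holds.

Take the median of $\lceil8\log(2/p)\rceil$ runs and project it onto the ball of radius $\tau$ about the origin. The result $\bar g$ satisfies $\|\bar g-g_\star\|\le M$ with probability at least $1-p/2$.

Set $L=2\ell(\|\bar g\|+4M)$. On the success event, $\tau_\star+3M\le\|\bar g\|+4M\le\tau_\star+5M$. All the claims now follow from (7). $\square$

### A.6 Proof of Theorem 8

*Proof.* It suffices to treat $T(g)=g$. Let $\varepsilon\le\min\{M/12,\ell(0)D\}$ and write $W=W(\varepsilon)$. Run the procedure of Lemma 7 and condition on its success. Put

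$$a=\max\{\tau_\star,\varepsilon\},\qquad\delta=\frac{\varepsilon^2}{a\ell(a)},\qquad\bar r=\frac{48W}L,\qquad\bar\beta=\frac{\varepsilon^2}{81L\bar r}=\frac{\varepsilon^2}{3888W}.$$

The method knows $\bar r$ and $\bar\beta$, while $a$ and $\delta$ are used only in the analysis. We have $\delta\le D$ and $\ell(a)\le L\le4\ell(a)$. Hence $12w_C(\delta)\le12W/\ell(a)\le\bar r$.

*Separation.* Let $z=(x,g)$ be a candidate with $\|g-g_\star\|>\varepsilon/9$, and let $r=\|x-x^\star\|$. Then

$$E_L(z_\star,z)\ge\langle-g,x-x^\star\rangle+\langle-g_\star,x^\star-x\rangle+\frac{\varepsilon^2}{81L}.$$

The vectors $-g$ and $-g_\star$ are outer normals at $x$ and $x^\star$, so both inner products are nonnegative. The longer vector has norm at least $\max\{\tau_\star,\varepsilon/18\}\ge a/18$. Let $\delta'$ be its inner product above divided by its norm.

Then $r\le w_C(\delta')$, and Lemma 4 gives $r\le\bar r\max\{1,\delta'/\delta\}^{1/2}$. Consequently,

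$$E_L(z_\star,z)\ge\frac{a\delta'}{18}+\frac{\varepsilon^2}{81L}\ge\frac{\varepsilon^2}{81L}\max\Big\{1,\frac{\delta'}\delta\Big\}\ge\bar\beta\max\Big\{\bar r,\frac{r^2}{\bar r}\Big\}.\tag{12}$$

*The schedule.* Let $J$ be the least index with $t_J\le\bar r$, and set

$$\beta_j=\min\Big\{\bar\beta\max\{1,t_j/\bar r\},\ \frac{M^2}{4LD}\Big\}.$$

Inequality (12) implies (6) at accuracy $\varepsilon/9$.

By (8), $W\ge\varepsilon/8$. Hence $\bar\beta\le\varepsilon/486$ and $L\bar r\ge6\varepsilon$. Since $t_J\ge\min\{\bar r/2,D/6\}$, we also have $Lt_J\ge\varepsilon/3$. Therefore $\beta_j\le Lt_j$ for all $j$.

By Theorem 6, the median of $\lceil8\log(2/p)\rceil$ runs has error at most $\varepsilon$. The overall failure probability is at most $p$.

*The cost.* Summing a geometric series gives

$$S\le\frac3{\bar\beta}+\frac{4LD}{M^2}(J+1).$$

The following estimates use only $2\ell(0)\le L\le4\ell(\tau)$, so they hold whether or not the coarse run succeeds. By (8), $1/\bar\beta\ge486\sqrt{\ell(0)D}\,\varepsilon^{-3/2}$. Also by (8), $J$ grows at most logarithmically in $1/\varepsilon$, with constants depending only on $\ell,D,\tau$.

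For $\varepsilon$ below a threshold depending only on $\ell,D,\tau,\sigma$, we thus have $S\le4/\bar\beta$ and $LDS+K\le\sigma^2/\bar\beta^2$. The total cost is $O(\sigma^2\bar\beta^{-2}\log(1/p))$. $\square$

### A.7 Proof of Theorem 9

*Proof.* Condition on the success of the procedure in Lemma 7. Put $\eta=\max\{\varepsilon/9,b\}$ and $\beta_j=b/4$. Let $J$ be the least index with $bt_J/4\le\eta^2/L$.

Choose $b_0$ so small that $b_0/4\le\min\{LR/6,M^2/(4LR)\}$ for all $L\in[2\ell(0),4\ell(\tau)]$. If $J\ge1$, then $t_J>2\eta^2/(Lb)\ge2b/L$. So the restrictions on $\beta_j$ in Theorem 6 hold.

Let $z=(x,g)$ be a candidate with $\|x-x^\star\|\le2R$ and $\|T(g)-T(g_\star)\|>\varepsilon/9$. If $\|g\|>2\tau$, then $E_L(z_\star,z)\ge\tau^2/L\ge2R\beta_j$, which gives (6).

Otherwise $z_\star,z\in\mathcal Z(3R,2\tau)$, so $b_{\ell(\tau_\star)}(z_\star,z)\ge b$. Since $L\le4\ell(\tau_\star)$,

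$$E_L(z_\star,z)\ge\tfrac14E_{\ell(\tau_\star)}(z_\star,z)\ge\tfrac b4\|x-x^\star\|.$$

By (2), we also have $\|g-g_\star\|\ge\eta$. Hence $E_L(z_\star,z)\ge\eta^2/L\ge\beta_Jt_J$, and (6) holds again.

Apply Theorem 6 with $\lceil8\log(2/p)\rceil$ runs. Here $S=4(J+1)/b$ and $J+1=O(\log(2+\ell(\tau)Rb/\varepsilon^2))$. For small enough $b_0$, the terms $LRS$ and $K$ are at most $\sigma^2S^2$. $\square$

### A.8 Proof of Proposition 10

*Proof.* Put $u=x'-x$ and $v=g'-g\ne0$. Since $\langle u,v\rangle\le0$,

$$\|v-Lu/2\|^2\ge\|v\|^2+L^2\|u\|^2/4.$$

So $v$ lies outside the ball with center $Lu/2$ and radius $L\|u\|/2$. Let $q$ be its projection onto this ball, and put $\zeta=v-q\ne0$.

The ball contains $0$, so $\|q\|\le\|v\|$ and $\|\zeta\|\le\|v\|$. The point $q$ lies on its boundary, so $\|q\|^2=L\langle q,u\rangle$. Finally,

$$\|\zeta\|=\|v-Lu/2\|-\frac{L\|u\|}2=\frac{LE_L(z,z')}{\|v-Lu/2\|+L\|u\|/2}\le2b_L(z,z').\tag{13}$$

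*The two functions.* If $q=0$, let $f_0(y)=\langle g,y\rangle$. Otherwise put $e=q/\|q\|$ and $\rho=\|q\|/L=\langle e,u\rangle$. Choose an even $C^2$ function $\chi$ with $0\le\chi''\le L$, such that $\chi''=L$ on $[-\rho,\rho]$ and $\chi''=0$ outside $[-2\rho,2\rho]$. Let

$$f_0(y)=\langle g,y\rangle+\chi(\langle e,y-x\rangle).$$

In both cases set $f_1=f_0+\langle\zeta,\cdot\rangle$.

We have $\nabla f_0(x)=g$ and $\nabla f_1(x')=g+q+\zeta=g'$. Thus $x$ minimizes $f_0+h$ and $x'$ minimizes $f_1+h$.

Both Hessians lie between $0$ and $LI$. All gradients of both functions lie within $2\|q\|+\|\zeta\|\le3\|v\|$ of $g$. The hypothesis on $L$ therefore gives Assumption 1.

*The oracle.* Under $f_i$, the $k$th call, made at a point $y$, returns

$$\nabla f_0(y)+X_k\,\zeta/\|\zeta\|,\qquad X_k\sim\mathcal N(i\|\zeta\|,\sigma^2)\ \text{independently}.$$

Both instances belong to $\mathcal P_h(R,\tau)$. The output of an $N$-call method is a randomized function of $X_1,\dots,X_N$.

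The two targets are more than $2\varepsilon$ apart, so a successful method gives a test with both error probabilities at most $p$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}=N\|\zeta\|^2/(2\sigma^2)$. Hence $N\ge2\sigma^2\|\zeta\|^{-2}\log(1/(4p))$, and (13) completes the proof. $\square$

### A.9 Proof of Theorem 11

*Proof.* For $p\le1/8$, we have $\log(1/(4p))\ge\frac13\log(1/p)$.

**(a)** It suffices to treat $T(g)=\|g\|$. Let $\varepsilon\le\min\{M/12,\ell(0)D\}$ and fix $a\in[\varepsilon,\tau]$. Put $L=\ell(a)$ and $\delta=\varepsilon^2/(aL)$, so that $L\delta\le\varepsilon$. Choose $x,x',\nu$ as in the definition of $w_C(\delta)$, with $r=\|x-x'\|\ge w_C(\delta)/2$.

For $\theta\in[0,1]$, define

$$\lambda_\theta=(a-12\varepsilon)_++12\varepsilon\theta,\qquad y_\theta=x+\theta(x'-x)+\frac{\lambda_\theta}L\nu,$$

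$$\hat x_\theta=\operatorname{proj}_C(y_\theta),\qquad g_\theta=L(\hat x_\theta-y_\theta).$$

Each $z_\theta=(\hat x_\theta,g_\theta)$ is a candidate. The set $C$ contains $x+\theta(x'-x)$ and lies in the half-space $\langle\nu,\cdot-x\rangle\le0$. Therefore

$$\lambda_\theta-L\delta\le\|g_\theta\|\le\lambda_\theta\le\max\{a,12\varepsilon\}\le\tau.\tag{14}$$

In particular, $z_\theta\in\mathcal Z(D,\tau)$ and $\|g_{2/3}\|-\|g_{1/3}\|\ge3\varepsilon$.

*The numerator of $b_L(z_{1/3},z_{2/3})$.* The function

$$\Psi(\theta)=\tfrac L2\operatorname{dist}(y_\theta,C)^2=\|g_\theta\|^2/(2L)$$

is convex, with $\Psi'(\theta)=-\langle g_\theta,y_1-y_0\rangle$. Since $y_\theta=\hat x_\theta-g_\theta/L$,

$$\begin{aligned}E_L(z_{1/3},z_{2/3})&=\langle g_{1/3}-g_{2/3},\,y_{2/3}-y_{1/3}\rangle=\tfrac13\big(\Psi'(\tfrac23)-\Psi'(\tfrac13)\big)\\&\le\Psi(1)-\Psi(\tfrac23)-\Psi(\tfrac13)+\Psi(0).\end{aligned}$$

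By (14) and $\lambda_\theta\le12a$,

$$0\le\frac{\lambda_\theta^2}{2L}-\Psi(\theta)\le\lambda_\theta\delta\le\frac{12\varepsilon^2}L.$$

The same four-term combination of $\lambda_\theta^2/(2L)$ equals $32\varepsilon^2/L$. Hence $E_L(z_{1/3},z_{2/3})\le56\varepsilon^2/L$. This also gives $\|g_{1/3}-g_{2/3}\|\le8\varepsilon$.

*The denominator.* It is at least $\|y_{2/3}-y_{1/3}\|\ge r/3-4\varepsilon/L$. It is also at least $3\varepsilon/L$. Together these show that it is at least $r/7$, so

$$b_L(z_{1/3},z_{2/3})\le\frac{392\,\varepsilon^2}{Lr}.$$

*Conclusion.* We have $\|g_{1/3}\|-3\|g_{1/3}-g_{2/3}\|\ge a-33\varepsilon\ge a-5M$. By (7), Proposition 10 applies with $L/2$ in place of $L$. Using (2), we obtain

$$N_T(\varepsilon,p)=\Omega\big(\sigma^2\ell(a)^2w_C(\delta)^2\varepsilon^{-4}\log(1/p)\big).$$

Taking the supremum over $a$ proves (a).

**(b)** Choose $b_0\le M^2/\big(\ell(\tau)(2R+2\tau/\ell(0))\big)$. Take $z,z'\in\mathcal Z(R,\tau)$ with $\|T(g)-T(g')\|>2\varepsilon$ and $b_{\ell(\|g\|)}(z,z')<\min\{2b,b_0\}$.

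By (3), $\|g-g'\|\le M$. By (7), Proposition 10 applies with $L=\ell(\|g\|)/2$. By (2), $b_L(z,z')\le4b$, which gives the claim. $\square$
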